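\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}

\title{On the Solid Angle of the Correlated Equilibrium Set at Nash Equilibria with Cumulative Prospect Theoretic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
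\maketitle

\begin{abstract}
In a finite non-trivial game with cumulative prospect theoretic (CPT) players, the Nash equilibria are known to lie on the boundary of the set of correlated equilibria. We bound the solid angle of this set, measured in logarithmic coordinates, at a completely mixed Nash equilibrium. If some player has $m\ge2$ non-equivalent strategies, the angle is at most $m^{-m}$ when her reference point is fixed, and at most $1/m!$ when her weighting functions have positive derivatives on $(0,1)$. Both bounds are attained. If $k\ge2$ such players satisfy both conditions, the angle is at most $(c_0m(\log k)^5/k)^{m-1}$ for an absolute constant $c_0$. The exponent of $k$ is optimal for $m=2$ and within one of optimal for every $m$. We also answer a question of Phade and Anantharam. For players with fixed reference points, the Nash equilibria lie on the boundary of the set of mediated correlated equilibria in every game without equivalent strategies if and only if at least one player maximizes expected utility.
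\end{abstract}

\section{Introduction}

An equilibrium notion for a non-cooperative game rests on a model of how the players rank lotteries. The classical model is expected utility theory (EUT). Cumulative prospect theory (CPT) \cite{TK} generalizes it by measuring outcomes from a reference point and by weighting probabilities nonlinearly. \citet{Keskin} carried Nash equilibrium \cite{Nash} and correlated equilibrium \cite{Aumann} over to players with such preferences.

A basic fact about the relative position of the two notions is that, in a non-trivial game,
\begin{equation*}
\text{no Nash equilibrium is interior to the set of correlated equilibria.}\tag{P}
\end{equation*}
This was proved under EUT by \citet{Nau}, and under CPT by \citet{PA}. Under EUT the correlated equilibria form a polytope, and more is known. \citet{Viossat} characterized the games in which a Nash equilibrium lies in its relative interior. \citet{DHP} studied its dimension in generic games. \citet{RSY} showed that a regular Nash equilibrium is a vertex exactly when at most two players randomize, and that with $k\ge3$ randomizing players it is carried by a face of dimension at least $2^{k-3}$. The closest earlier result on measure that we know is that of \citet{KP}, who showed that the relative volume of the polytope, averaged over $n$-player games, is smaller than $2^{-n}$.

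Property (P) does not say how much of a neighborhood of a Nash equilibrium consists of correlated equilibria. Under CPT their set need not be convex, so (P) alone allows this fraction to be arbitrarily close to one. Our main result (section~\ref{sec:main}) contains (P) and bounds the fraction, which is a solid angle, at every completely mixed equilibrium. One player with $m\ge2$ non-equivalent strategies limits the angle to $m^{-m}$ if her reference point is fixed, and to $1/m!$ if her weighting functions have positive derivatives. These constants are exact. If $k$ such players satisfy both conditions, the angle is at most $k^{-(m-1)+o(1)}$ for fixed $m$ (section~\ref{sec:many}). Under the same conditions the largest possible angle is $(mk)^{-\Theta(m)}$, and it is $k^{-1+o(1)}$ for $m=2$. No genericity is assumed. To our knowledge these bounds are new under EUT as well.

Property (P) could also be strengthened by enlarging the set of correlated equilibria. \citet[Section~3]{PAlearn} introduced the convex set of \emph{mediated} CPT correlated equilibria, to which calibrated learning converges, and asked whether the CPT Nash equilibria lie on its boundary. We show that in general they do not, even for the convex hull of the CPT correlated equilibria. With fixed reference points, the stronger property holds in all games without equivalent strategies precisely when some player follows EUT (section~\ref{sec:hull}).

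\section{Preliminaries and main result}\label{sec:main}

A finite game $\Gamma$ has players $1,\dots,n$, with $n\ge2$, strategy sets $S_i$ with $|S_i|\ge2$, and payoff functions $h_i:S\to\bbR$, where $S=\prod_iS_i$. Put $S_{-i}=\prod_{j\ne i}S_j$. We write $\Delta(T)$ for the simplex of probability distributions on a finite set $T$. Interiors and boundaries are taken in the affine hull of the simplex, and logarithms are natural.

When player $i$ is understood, $x^a=h_i(a,\cdot)\in\bbR^{S_{-i}}$ is the \emph{outcome profile} of her strategy $a$. Similarly, for $\xi\in\bbR^S$ we write $\xi_a=\xi(a,\cdot)$. For $g\in\bbR^{S_{-i}}$, the vector $e_a\otimes g\in\bbR^S$ equals $g$ on $\{s_i=a\}$ and zero elsewhere. Strategies $a$ and $c$ are \emph{equivalent} if $x^a=x^c$. The game is \emph{non-trivial} if some player has two non-equivalent strategies.

CPT preferences are specified by a reference point $r$, a continuous strictly increasing value function $v^r:\bbR\to\bbR$ with $v^r(r)=0$, and two increasing homeomorphisms $w^\pm$ of $[0,1]$, the probability weighting functions. The CPT value of an outcome profile $x\in\bbR^T$ under $q\in\Delta(T)$ is
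\begin{equation}\label{eq:value}
V^r(q,x)=\int_\bbR w_z\big(q\{x>z\}\big)\,dv^r(z),\qquad
w_z(u)=\begin{cases}w^+(u),&z\ge r,\\-w^-(1-u),&z<r.\end{cases}
\end{equation}
This is the usual rank-dependent sum after summation by parts. Each $w_z$ is strictly increasing. Hence $V^r(q,x)>V^r(q,y)$ whenever $q$ has full support, $x\ge y$ and $x\ne y$.

As in \cite{Keskin,PA}, player $i$ has weighting functions $w_i^\pm$, value functions $v_i^r(x)$ that are continuous in $(r,x)$, and a continuous reference function $r_i:\Delta(S)\to\bbR$. She has a \emph{fixed reference point} if $r_i$ is constant. She has \emph{regular weights} if $w_i^\pm$ are differentiable with positive derivative on $(0,1)$; the functions of \citet{Prelec} are an example. She is an \emph{EUT player} if both $w_i^+$ and $w_i^-$ are the identity.

\begin{definition}[\cite{Keskin}]
Player $i$ is \emph{obedient} at $\mu\in\Delta(S)$ if, for all $a,c\in S_i$ such that $a$ has positive marginal probability,
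\begin{equation}\label{eq:obey}
V_i^{r_i(\mu)}\big(\mu(\cdot\,|\,a),x^a\big)\ge V_i^{r_i(\mu)}\big(\mu(\cdot\,|\,a),x^c\big).
\end{equation}
Here $\mu(\cdot\,|\,a)$ is the conditional distribution of $s_{-i}$ given $s_i=a$. Let $C(i)$ be the set of such $\mu$. The set of \emph{CPT correlated equilibria} is $C_{CPT}=\bigcap_iC(i)$. A \emph{CPT Nash equilibrium} is a product distribution in $C_{CPT}$. It is \emph{completely mixed} if it has full support.
\end{definition}

The result that we strengthen is the following.

\begin{proposition}[\cite{PA}]\label{prop:PA}
Every CPT Nash equilibrium of a finite non-trivial game is a boundary point of $C_{CPT}$.
\end{proposition}

\begin{definition}
Let $\xi$ be a standard Gaussian vector in $\bbR^S$. For $\hat\mu\in\Delta(S)$ and $\epsilon>0$, put
\[
\mu^\epsilon(s)=\frac{\hat\mu(s)e^{\epsilon\xi(s)}}{\sum_{s'}\hat\mu(s')e^{\epsilon\xi(s')}},
\qquad \omega_\epsilon(\hat\mu)=\bbP(\mu^\epsilon\in C_{CPT}).
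\]
The \emph{solid angle} of $C_{CPT}$ at $\hat\mu$ is $\omega(\hat\mu)=\limsup_{\epsilon\downarrow0}\omega_\epsilon(\hat\mu)$.
\end{definition}

For a polytope and a point of full support, this is the normalized solid angle in the coordinates $\log\mu(s)$, taken modulo constants. It is the ordinary Euclidean solid angle when $\hat\mu$ is uniform. It equals $1$ in the interior and $1/2$ in the relative interior of a facet of a full-dimensional polytope.

\begin{proposition}\label{prop:main}
Let $\hat\mu$ be a completely mixed CPT Nash equilibrium. Suppose that each of the players $1,\dots,k$, where $k\ge1$, has at least $m\ge2$ pairwise non-equivalent strategies.
\begin{enumerate}[(i)]
\item The affine hull of $\Delta(S)$ contains an $(m-1)$-dimensional affine subspace through $\hat\mu$ whose intersection with $C_{CPT}$ lies in a simplicial cone with apex $\hat\mu$.
\item If one of these players has a fixed reference point, then $\omega_\epsilon(\hat\mu)\le m^{-m}$ for every $\epsilon>0$.
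\item If one of these players has regular weights, then $\omega(\hat\mu)\le1/m!$.
\item If $k\ge2$ and all of these players have fixed reference points and regular weights, then
\[
\omega(\hat\mu)\le\left(\frac{c_0\,m(\log k)^5}{k}\right)^{m-1},
\]
where $c_0$ is an absolute constant.
\end{enumerate}
\end{proposition}

\begin{remark}
An equilibrium that is not completely mixed is on the boundary of $\Delta(S)$, so the case $m=2$ of (i) already gives Proposition~\ref{prop:PA}. Proposition~\ref{prop:main} also gives information at such an equilibrium. A correlated equilibrium carried by the support of $\hat\mu$ is a correlated equilibrium of the game restricted to that support, and our proofs allow singleton strategy sets. All four conclusions therefore hold at any CPT Nash equilibrium, provided non-equivalent strategies are counted in the restricted game.
\end{remark}

We begin with a variant of \cite[Lemma~2.7]{PA}. The choice of direction is the one made there. We give a proof because we also need the statement about derivatives.

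\begin{lemma}\label{lem:dir}
Let $x,y\in\bbR^T$ satisfy neither $x\ge y$ nor $y\ge x$. There is a nonzero $\delta\in\bbR^T$ with coordinate sum zero, depending only on $x$ and $y$, with the following property. For all CPT preferences, $R(q)=V^r(q,x)-V^r(q,y)$ is strictly increasing along every segment of $\Delta(T)$ with direction $\delta$. If the weights are regular, the derivative of $R$ in direction $\delta$ is positive at every $q$ of full support.
\end{lemma}

\begin{proof}
Suppose first that there are $j,l\in T$ with $x_j\ge x_l$ and $y_j\le y_l$, at least one inequality being strict. Let $\delta$ move probability from $l$ to $j$. Along $\delta$, every $q\{x>z\}$ is constant or increases at unit rate, and every $q\{y>z\}$ is constant or decreases at unit rate. For $z$ in some nondegenerate interval, they are not both constant.

Otherwise $x$ and $y$ have the same level sets, in the same order. Index the values by level, so that $x_1>x_2>\cdots$ and $y_1>y_2>\cdots$. There are levels $j<l$ at which $x-y$ has strictly opposite signs and between which $x=y$. Exchanging $x$ and $y$ only reverses $\delta$, so assume $x_j>y_j$ and $x_l<y_l$. Let $\delta$ move probability from a point of level $l$ to a point of level $j$. Then $q\{x>z\}$ increases at unit rate for $z\in[x_l,x_j)$, the probability $q\{y>z\}$ does so for $z\in[y_l,y_j)$, and nothing else changes. For $z\in[y_l,y_j)$ the sets $\{x>z\}$ and $\{y>z\}$ coincide, so their contributions to $R$ cancel. The contribution of $x$ on $[x_l,y_l)\cup[y_j,x_j)$ remains.

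In both cases, \eqref{eq:value} expresses $R(q+\epsilon\delta)-R(q)$ as a nonempty finite combination, with positive coefficients, of terms $w^\pm(u+\epsilon)-w^\pm(u)$ and $w^\pm(u)-w^\pm(u-\epsilon)$. Each $u$ is the $q$-probability of a nonempty proper subset of $T$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}, parts (i)--(iii)]
Fix a player $i\le k$ satisfying the hypothesis of the part in question, and drop her index from $V_i^r$. Let $A\subseteq S_i$ consist of $m$ pairwise non-equivalent strategies. Let $p$ be the marginal of $\hat\mu$ on $S_{-i}$, and let $\hat r=r_i(\hat\mu)$. All the conditionals $\hat\mu(\cdot\,|\,a)$ equal $p$, so \eqref{eq:obey} gives
\begin{equation}\label{eq:tie}
V^{\hat r}(p,x^a)=V^{\hat r}(p,x^c)\qquad\text{for all }a,c\in A.
\end{equation}
Thus none of these profiles dominates another, and Lemma~\ref{lem:dir} applies to every pair.

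(i) We apply the perturbation of \cite{PA} to $m-1$ strategies at once. Fix $c\in A$. For $a\in A\setminus\{c\}$, let $\delta_a$ be the direction along which $R_a^r=V^r(\cdot,x^c)-V^r(\cdot,x^a)$ increases for every $r$. The points
\[
\mu=\hat\mu+\sum_{a\in A\setminus\{c\}}t_a\,\hat\mu_i(a)\,e_a\otimes\delta_a,\qquad t_a\in\bbR,
\]
form an affine subspace of dimension $m-1$. Suppose such a $\mu$ is in $C_{CPT}$, and let $r=r_i(\mu)$. Obedience at $c$ gives $R_a^r(p)\ge0$, and obedience at $a$ gives $R_a^r(p+t_a\delta_a)\le0$. Hence $t_a\le0$ for every $a$.

(ii) For $\zeta\in\bbR^{S_{-i}}$, let $q(\zeta)\in\Delta(S_{-i})$ be proportional to $p(s_{-i})e^{\zeta(s_{-i})}$. The conditionals $\mu^\epsilon(\cdot\,|\,a)=q(\epsilon\xi_a)$, $a\in A$, are independent and have a common law $\nu$, which is absolutely continuous on $\Delta(S_{-i})$. Let $B_a$ be the set of $q$ at which $a$ maximizes $V^{\hat r}(q,x^a)$ over $A$. For $a\ne c$, Lemma~\ref{lem:dir} gives a direction such that every line in that direction meets $B_a\cap B_c$ at most once. By Fubini's theorem $\nu(B_a\cap B_c)=0$, so $\sum_a\nu(B_a)=1$. The inequality of arithmetic and geometric means now gives
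\[
\omega_\epsilon(\hat\mu)\le\prod_{a\in A}\nu(B_a)\le m^{-m}.
\]

(iii) Let $u_c\in\bbR^{S_{-i}}$ be the gradient at $\zeta=0$ of $V^{\hat r}(q(\zeta),x^c)$. If $\delta$ has coordinate sum zero, the derivative of $q(\zeta)$ at $0$ in the direction $\delta/p$ is $\delta$. By Lemma~\ref{lem:dir}, the vectors $u_c$, $c\in A$, are therefore distinct.

By \eqref{eq:value}, $V^r(q,x^c)$ is a linear combination of finitely many functions $w^\pm(q(E))$. Its coefficients are built by subtraction from the positive and negative parts of the numbers $v^r(x^c(s_{-i}))$, so they are continuous in $r$. For each fixed $\xi$ we have $r_\epsilon:=r_i(\mu^\epsilon)\to\hat r$, and hence
\begin{equation}\label{eq:expand}
V^{r_\epsilon}\big(\mu^\epsilon(\cdot\,|\,a),x^c\big)=V^{r_\epsilon}(p,x^c)+\epsilon\ip{u_c}{\xi_a}+o(\epsilon).
\end{equation}
Take a sequence $\epsilon_j\downarrow0$, and suppose that $\mu^{\epsilon_j}\in C_{CPT}$ for infinitely many $j$. For a permutation $\sigma$ of $A$, sum \eqref{eq:obey} over the pairs $(a,\sigma(a))$. The terms $V^{r_\epsilon}(p,x^c)$ cancel, and in the limit
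\[
\sum_{a\in A}\ip{u_a}{\xi_a}\ge\sum_{a\in A}\ip{u_{\sigma(a)}}{\xi_a}.
\]
The $m!$ linear forms on the right are distinct, so almost surely exactly one of them is largest. Since the $\xi_a$ are exchangeable, it is that of the identity with probability $1/m!$. Fatou's lemma gives $\limsup_j\omega_{\epsilon_j}(\hat\mu)\le1/m!$.
\end{proof}

The next two examples show that the constants in (ii) and (iii) are attained.

\begin{example}\label{ex:unanimity}
Let $k\ge1$, and take $n=\max(k,3)$ players with strategies $1,\dots,m$. Players $1,\dots,k$ receive $1$ if all $n$ players choose the same strategy. All other payoffs are $0$. For any CPT preferences the uniform distribution $\hat\mu$ is a Nash equilibrium. Inequality \eqref{eq:obey} says that $(a,\dots,a)$ is at least as likely as the joint strategy in which $i$ plays $a$ and everyone else plays $c$. So $\mu^\epsilon\in C_{CPT}$ exactly when, in each of $m$ disjoint sets of $1+k(m-1)$ coordinates of $\xi$, a prescribed coordinate is largest. Therefore
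\[
\omega_\epsilon(\hat\mu)=\big(1+k(m-1)\big)^{-m}.
\]
For $k=1$ this is $m^{-m}$.
\end{example}

\begin{example}
Player 2 has two strategies and a constant payoff. Player 1 has identity weights and strategies $1,\dots,m$, where strategy $a$ has outcome profile $(a,-a)$. Let $\beta:\bbR\to[-\frac14,\frac14]^m$ be continuous and zero outside $(0,\frac12)$, with $\beta([0,\rho])$ a neighborhood of the origin for every $\rho>0$. Such a curve is obtained by concatenating shrinking closed Peano curves. Put $v_1^r(x)=x-r+\psi_r(|x|)$. Here $\psi_r$ is zero on $[0,\frac12]$, equals $\beta_a(r)$ at $a=1,\dots,m$, is affine between these nodes, and is constant beyond $m$. Then
\[
V_1^r(q,x^a)=a(q_1-q_2)+\beta_a(r)-r,
\]
so the uniform distribution $\hat\mu$ is a Nash equilibrium if $r_1(\hat\mu)=0$.

Let $t_a$ be the value of $q_1-q_2$ at $q=\mu(\cdot\,|\,a)$, and let $O$ be the open set of full-support $\mu$ with $t_1<\dots<t_m$. Then $\bbP(\mu^\epsilon\in O)=1/m!$. At a point of $O$, player 1 is strictly obedient if $\beta_a(r)-\beta_{a+1}(r)=(t_a+t_{a+1})/2$ for all $a<m$. Hence, for each $j$, there is an open ball $U_j$ about $\hat\mu$, of radius less than $1/j$, such that every point of $O\cap U_j$ has a neighborhood on which a single reference point in $[0,1/j]$ makes her obedient.

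We now choose numbers $\epsilon_j<1/j$ and compact sets $K_j\subseteq O\cap U_j$ recursively, first shrinking $U_j$ so that it misses $K_1,\dots,K_{j-1}$. By inner regularity we can arrange that $\bbP(\mu^{\epsilon_j}\in K_j)\ge1/m!-1/j$, and that $K_j$ is a finite disjoint union of compact sets, on each of which one reference point in $[0,1/j]$ works. Together with $r_1(\hat\mu)=0$, these values define a continuous function on the closed set $\{\hat\mu\}\cup\bigcup_jK_j$. Extend it to $\Delta(S)$ by Tietze's theorem. For this reference function, $\omega(\hat\mu)=1/m!$.
\end{example}

\section{Games with many players}\label{sec:many}

We now prove part (iv). The bounds for different players cannot be multiplied, because their obedience constraints involve the same coordinates. Indeed, the angle in Example~\ref{ex:unanimity} decays only polynomially in $k$. We will show instead that many of the constraints have a substantial component orthogonal to the ones before them.

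The first lemma limits how much of the constraints of all the players a low-dimensional subspace can contain. It is an analog for subspaces of the theorem of \citet{Bondy}, by which $d$ points of a discrete cube span edges in fewer than $d$ directions. The device of measuring the tensor factors one at a time and telescoping an entropy is borrowed from \citet{BH}.

For a positive semidefinite matrix $M$ of trace one, let $H(M)=-\tr(M\log M)$. We use the bound of \citet{Holevo}: if $M_a$ are such matrices, $\pi$ is a probability vector, and $f$ ranges over an orthonormal basis, then the mutual information of the joint distribution $(a,f)\mapsto\pi_a\ip{f}{M_af}$ is at most $H(\sum_a\pi_aM_a)-\sum_a\pi_aH(M_a)$. We also use the standard fact that the relative entropy of $P$ with respect to $Q$ is at least $\sum(\sqrt P-\sqrt Q)^2$.

\begin{lemma}\label{lem:subspace}
Let $\Pi$ be the orthogonal projection onto a subspace $W\subseteq\bbR^S$ of dimension $d\ge1$. For $i=1,\dots,k$, let $g_i\in\bbR^{S_{-i}}$ be a unit vector, and put $\rho_i=\sum_{a\in S_i}\|\Pi(e_a\otimes g_i)\|^2$. Then
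\[
\sum_{i=1}^k\big(\sqrt{\rho_i}-1\big)_+^2\le d\log d.
\]
\end{lemma}

\begin{proof}
The number $\rho_i$ is the trace of the quadratic form $e\mapsto\|\Pi(e\otimes g_i)\|^2$ on $\bbR^{S_i}$. After an orthogonal change of basis in each factor of $\bbR^S=\bigotimes_j\bbR^{S_j}$, we may assume that all $k$ forms are diagonal.

For a prefix $t=(s_1,\dots,s_j)$, define a quadratic form on $W$ by
\[
M_t[f]=\sum_{s\text{ extending }t}f(s)^2 ,
\]
and identify it with its matrix in an orthonormal basis. For the empty prefix this matrix is the identity, and in general $M_t=\sum_aM_{ta}$. Prefixes with $M_t=0$ are omitted from all sums. Put
\[
E_j=\sum_{t\text{ of length }j}(\tr M_t)\,H\big(M_t/\tr M_t\big).
\]
Then $E_0=d\log d$ and $E_k\ge0$. It suffices to prove that $(\sqrt{\rho_i}-1)_+^2\le E_{i-1}-E_i$ for each $i$.

Fix $i$. The vectors $\Pi(e_a\otimes g_i)$, $a\in S_i$, are orthogonal. Write them as $\theta_af_a$ with $\theta_a\ge0$, where $f_a\in W$ is a unit vector if $\theta_a>0$ and is zero otherwise. For $t$ of length $i-1$, put
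\[
\pi_{ta}=\frac{\tr M_{ta}}{\tr M_t},\qquad
\eta_{ta}=\sqrt{M_{ta}[f_a]}-\sqrt{\pi_{ta}M_t[f_a]} .
\]
Extend the nonzero $f_a$ to an orthonormal basis of $W$. The joint distribution $(a,f)\mapsto M_{ta}[f]/\tr M_t$ has marginals $\pi_{ta}$ and $M_t[f]/\tr M_t$. Its mutual information is therefore at least $\sum_a\eta_{ta}^2/\tr M_t$. Apply Holevo's bound, multiply by $\tr M_t$, and sum over $t$ to get
\begin{equation}\label{eq:hellinger}
\sum_{t,a}\eta_{ta}^2\le E_{i-1}-E_i .
\end{equation}

Let $F=\sum_a\theta_af_a(a,\cdot)\in\bbR^{S_{-i}}$. Since $\theta_a=\ip{f_a}{e_a\otimes g_i}$, we have $\rho_i=\sum_a\theta_a^2=\ip{F}{g_i}\le\|F\|$. Let $F_t$ be the restriction of $F$ to the coordinates with prefix $t$. The triangle and Cauchy--Schwarz inequalities, with $\sum_a\pi_{ta}=1$, give
\[
\|F_t\|\le\sum_a\theta_a\sqrt{M_{ta}[f_a]}
\le\Big(\sum_a\theta_a^2M_t[f_a]\Big)^{1/2}+\sqrt{\rho_i}\Big(\sum_a\eta_{ta}^2\Big)^{1/2}.
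\]
Take the Euclidean norm over $t$. Since $\sum_tM_t[f]=\|f\|^2$, inequality \eqref{eq:hellinger} yields
\[
\rho_i\le\sqrt{\rho_i}\,\big(1+\sqrt{E_{i-1}-E_i}\big),
\]
as required.
\end{proof}

The second lemma finds, for each player, two constraints that a given feasible point satisfies with little slack.

\begin{lemma}\label{lem:pair}
Let $|A|=m\ge2$. In a Euclidean space, let $b_a$, $a\in A$, be vectors, and let $g_{ac}=-g_{ca}$, $a\ne c$, be unit vectors with $\ip{b_a}{g_{ac}}\ge0$. Then for some $a\ne c$,
\[
\ip{b_a}{g_{ac}}^2+\ip{b_c}{g_{ca}}^2\le\frac1{m-1}\sum_{a'\in A}\|b_{a'}\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the minimum of the left side over all pairs, and put $\gamma_a=(\tau-\|b_a\|^2)_+^{1/2}$. Suppose that $a\ne c$ and $\gamma_a,\gamma_c>0$. Let $x=\ip{b_a}{g_{ac}}$ and $y=\ip{b_c}{g_{ca}}$, so that $x,y\ge0$ and $x^2+y^2\ge\tau>0$. Then
\[
\tau(x^2+y^2)\le(x^2+y^2)^2=\ip{xb_a-yb_c}{g_{ac}}^2\le\|xb_a-yb_c\|^2 .
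\]
Expanding gives $-2xy\ip{b_a}{b_c}\ge x^2\gamma_a^2+y^2\gamma_c^2>0$. Hence $xy>0$ and $\ip{b_a}{b_c}\le-\gamma_a\gamma_c$. With $G=\sum_a\gamma_a^2$, it follows that
\[
0\le\Big\|\sum_a\gamma_ab_a\Big\|^2\le\sum_a\gamma_a^2(\tau-\gamma_a^2)-\sum_{a\ne c}\gamma_a^2\gamma_c^2=\tau G-G^2 .
\]
Thus $G\le\tau$, and $\sum_a\|b_a\|^2\ge m\tau-G\ge(m-1)\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}, part (iv)]
For each $i\le k$, take a set $A_i$ of $m$ pairwise non-equivalent strategies, and the distinct vectors $u^i_a$, $a\in A_i$, from the proof of (iii). Let
\[
K=\big\{\xi\in\bbR^S:\ip{\xi}{e_a\otimes(u^i_a-u^i_c)}\ge0\text{ for all }i\le k\text{ and }a,c\in A_i\big\}.
\]
The reference points are fixed, so \eqref{eq:tie} and \eqref{eq:expand} show that $\xi\in K$ whenever $\mu^\epsilon\in C_{CPT}$ for arbitrarily small $\epsilon$. By Fatou's lemma, $\omega(\hat\mu)\le\alpha:=\bbP(\xi\in K)$.

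We may assume $\alpha>0$. Write $\alpha=e^{-(m-1)\lambda}$ and $L=\log k$. We must show that $e^{-\lambda}\le c_0mL^5/k$. For a large enough $c_0$ this is immediate if $L<6$ or $\lambda\ge L$, so assume that $L\ge6$ and $\lambda<L$.

\medskip\noindent\emph{Step 1: the barycenter.}
Let $b=\bbE[\xi\,|\,\xi\in K]$, which belongs to $K$. Jensen's inequality gives
\[
e^{\|b\|^2}\le\bbE\big[e^{\ip{b}{\xi}}\,\big|\,\xi\in K\big]\le e^{\|b\|^2/2}/\alpha ,
\]
so $\|b\|^2\le2(m-1)\lambda$. For each player $i\le k$, apply Lemma~\ref{lem:pair} to the slices $b_a$, $a\in A_i$, and the normalized vectors $u^i_a-u^i_c$. We obtain strategies $a\ne c$ and a unit vector $g_i\in\bbR^{S_{-i}}$ such that the unit vectors $y_i=e_a\otimes g_i$ and $y_i'=-e_c\otimes g_i$ have nonnegative inner product with every point of $K$, and
\begin{equation}\label{eq:slack}
\ip{b}{y_i}^2+\ip{b}{y_i'}^2\le2\lambda .
\end{equation}

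\medskip\noindent\emph{Step 2: selecting constraints.}
Put $J=\lfloor k/L^3\rfloor$, so that $J\ge k/(2L^3)$, and put $t=(2\lambda/(1-3/L))^{1/2}$. Let $W_0$ be a one-dimensional subspace containing $b$. We construct $z_1,\dots,z_J$ among the vectors $y_i,y_i'$, with $W_j=W_{j-1}+\bbR z_j$, such that
\begin{equation}\label{eq:select}
\sigma_j:=\operatorname{dist}(z_j,W_{j-1})>0\qquad\text{and}\qquad\ip{b}{z_j}\le t\sigma_j .
\end{equation}
Suppose $W_{j-1}$ has been constructed. Its dimension is $j\le J$, and $J\log J\le k/L^2$. By Lemma~\ref{lem:subspace}, some player $i$ has $\rho_i\le(1+1/L)^2\le1+3/L$. The distances $\sigma$ and $\sigma'$ of $y_i$ and $y_i'$ from $W_{j-1}$ then satisfy $\sigma^2+\sigma'^2\ge2-\rho_i\ge1-3/L$. By \eqref{eq:slack},
\[
\ip{b}{y_i}^2+\ip{b}{y_i'}^2\le t^2(\sigma^2+\sigma'^2).
\]
If both distances are positive, one of $y_i,y_i'$ therefore satisfies \eqref{eq:select}. If one distance is zero, the other vector does.

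\medskip\noindent\emph{Step 3: the probability of the selected constraints.}
Write $z_j=\bar z_j+\sigma_jf_j$, where $\bar z_j\in W_{j-1}$ and $f_j$ is a unit vector orthogonal to $W_{j-1}$. Put $\Theta_j=\ip{\bar z_j}{\xi}/\sigma_j$, and let $\Phi$ be the standard normal distribution function. Given the projection of $\xi$ on $W_{j-1}$, the event $\ip{z_j}{\xi}\ge0$ has probability $\Phi(\Theta_j)$. Successive conditioning gives
\[
1=\bbE\prod_{j=1}^J\frac{\one\{\ip{z_j}{\xi}\ge0\}}{\Phi(\Theta_j)}
\ge\alpha\,\bbE\Big[\exp\Big(-\sum_{j=1}^J\log\Phi(\Theta_j)\Big)\,\Big|\,\xi\in K\Big].
\]
Since $b\in W_{j-1}$, we have $\bbE[\Theta_j\,|\,\xi\in K]=\ip{z_j}{b}/\sigma_j\le t$. The function $-\log\Phi$ is convex and decreasing. Two applications of Jensen's inequality now yield
\[
(m-1)\lambda=\log(1/\alpha)\ge-J\log\Phi(t)\ge J\,\Phi(-t).
\]
Finally, $t^2/2\le\lambda(1+6/L)\le\lambda+6\le2L$, and $\Phi(-t)\ge c_1e^{-t^2/2}/(1+t)$ for an absolute constant $c_1>0$. Hence $mL\ge c_2\,kL^{-7/2}e^{-\lambda}$ for an absolute constant $c_2>0$. This gives $e^{-\lambda}\le mL^{9/2}/(c_2k)$ and completes the proof.
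\end{proof}

For two strategies, the following game matches the bound up to the logarithmic factor.

\begin{example}\label{ex:parity}
Each of $k\ge2$ players chooses a bit. Everyone receives $1$ if the sum of the bits is even, and $0$ otherwise. The uniform distribution $\hat\mu$ is a Nash equilibrium for any CPT preferences. With $\chi(s)=(-1)^{s_1+\dots+s_k}$, inequality \eqref{eq:obey} reads $\sum_{s:s_i=a}\chi(s)\mu(s)\ge0$. Let
\[
Z_0=\sum_s\chi(s)\xi(s),\qquad Z_i=\sum_s(-1)^{s_i}\chi(s)\xi(s).
\]
By orthogonality of characters, these are independent centered Gaussians with equal variances. As $\epsilon\downarrow0$, the indicator of $\mu^\epsilon\in C_{CPT}$ converges almost surely to that of $Z_0\ge\max_{i\ge1}|Z_i|$. Hence $\omega(\hat\mu)=1/(2(k+1))$.
\end{example}

\begin{corollary}
For $m,k\ge2$, let $\omega^*(m,k)$ be the supremum of $\omega(\hat\mu)$ over all games, preferences and equilibria satisfying the hypotheses of Proposition~\ref{prop:main}(iv). As $k\to\infty$ with $m$ fixed,
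\[
\omega^*(2,k)=k^{-1+o(1)},\qquad k^{-m-o(1)}\le\omega^*(m,k)\le k^{-(m-1)+o(1)}.
\]
Moreover, for all $m,k\ge2$, the ratio of $\log(1/\omega^*(m,k))$ to $m\log(mk)$ lies between two positive absolute constants.
\end{corollary}

\begin{proof}
The lower bounds on $\omega^*$ come from Examples~\ref{ex:unanimity} and~\ref{ex:parity}. The displayed upper bounds come from (iv). For the uniform upper bound, write $\omega^*=e^{-(m-1)\lambda}$. Part (ii) gives $\lambda\ge\log m\ge\log2$, and part (iv) gives $\frac12\log k\le\lambda+\log m+O(1)$. Thus $\log(mk)=O(\lambda)$.
\end{proof}

\section{Convex hull of $C_{CPT}$}\label{sec:hull}

In this section all reference points are fixed. After translating payoffs we may take them to be $0$, and we drop them from the notation. In a mediated CPT correlated equilibrium, the mediator may send arbitrary private signals in place of recommended strategies. By \cite[Lemma~3.4]{PAlearn}, the set of these equilibria is
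\[
D_{CPT}=\bigcap_{i=1}^n\co C(i),
\]
where $\co$ denotes the convex hull. Thus $C_{CPT}\subseteq\co C_{CPT}\subseteq D_{CPT}$. The next result determines when (P) extends to the two larger sets.

\begin{proposition}\label{prop:hull}
Let all reference points be $0$.
\begin{enumerate}[(i)]
\item Suppose that some player $i$ with two non-equivalent strategies is an EUT player or has $|S_{-i}|=2$. Then every CPT Nash equilibrium is on the boundary of $D_{CPT}$, and hence on that of $\co C_{CPT}$.
\item For every $n\ge2$ there is an $n$-player game with payoffs in $\{-1,0,1\}$, in which no strategy is equivalent to or weakly dominated by another, with the following property. The uniform distribution is a CPT Nash equilibrium for all preferences, and it is interior to $\co C_{CPT}$ whenever no player is an EUT player.
\end{enumerate}
Consequently, for given preferences of the $n$ players, the CPT Nash equilibria lie on the boundary of $D_{CPT}$ in every game without equivalent strategies if and only if some player is an EUT player. The same holds for $\co C_{CPT}$.
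\end{proposition}

We first prove a lemma about a single decision maker. It is in the spirit of known arguments that derive the independence axiom from attitudes to information, such as that of \citet{Wakker}. Let $Z=\{-1,0,1\}$. A lottery $P\in\Delta(Z)$ with $P(1)=g$ and $P(-1)=l$ has CPT value
\begin{equation}\label{eq:three}
V(P)=c_+w^+(g)-c_-w^-(l),\qquad c_+=v(1)>0,\quad c_-=-v(-1)>0.
\end{equation}
For $q\in\bbR^{Z\times Z}$, let $q^{(0)}$ and $q^{(1)}$ be its two marginals.

\begin{lemma}\label{lem:hull}
Let $B=\{q\in\Delta(Z\times Z):V(q^{(0)})\ge V(q^{(1)})\}$. Let $p\in\Delta(Z\times Z)$ have full support and equal marginals. Unless $w^+$ and $w^-$ are both the identity, $p$ is interior to $\co B$.
\end{lemma}

\begin{proof}
Suppose that $p$, which lies in $B$, is not interior to $\co B$. Then there is a nonzero linear form $\ell$ with $\ell(p)=0$ and $\ell\ge0$ on $B$. If $\eta\in\bbR^{Z\times Z}$ has equal marginals, then $p\pm\epsilon\eta$ are positive multiples of points of $B$ for small $\epsilon$, so $\ell(\eta)=0$. Hence $\ell(q)=U(q^{(0)})-U(q^{(1)})$ for a linear form $U$ that is not constant on $\Delta(Z)$.

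Taking $q=P\otimes Q$ shows that $U(P)<U(Q)$ implies $V(P)<V(Q)$. By continuity, $U(P)=U(Q)$ implies $V(P)=V(Q)$ when $P$ and $Q$ have full support. Write $U=\alpha g-\beta l+\text{const}$. Since \eqref{eq:three} is strictly increasing in $g$ and strictly decreasing in $l$, these implications force $\alpha,\beta>0$. Therefore
\[
c_+\big[w^+(g+\beta t)-w^+(g)\big]=c_-\big[w^-(l+\alpha t)-w^-(l)\big]
\]
whenever $g,l,t>0$ and $g+l+(\alpha+\beta)t<1$. The right side does not involve $g$. Taking $l$ small, we see that on each compact subinterval of $(0,1)$ all second differences of $w^+$ with sufficiently small step vanish. Being continuous, $w^+$ is affine, so it is the identity. The same argument applies to $w^-$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hull}]
(i) We may assume that the equilibrium $\hat\mu$ is completely mixed. Let $p$ be its marginal on $S_{-i}$, and let $a,c\in S_i$ be non-equivalent. There is a nonzero linear form $\ell$ on $\bbR^{S_{-i}}$ with $\ell(p)=0$ such that $V_i(q,x^a)\ge V_i(q,x^c)$ implies $\ell(q)\ge0$. For an EUT player, $\ell$ is the difference of the expected utilities. For $|S_{-i}|=2$, its existence follows from \eqref{eq:tie} and Lemma~\ref{lem:dir}. The nonzero linear form $\mu\mapsto\ell(\mu(a,\cdot))$ vanishes at $\hat\mu$ and is nonnegative on $\co C(i)$, which proves the claim.

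(ii) Every player has strategy set $\{0,1\}^8$. Given a string $a$, let $y_j=a(j)\oplus a(8)\in\{0,1\}$ for $j\le7$. Define its \emph{label} $\Lambda(a)=(\kappa,z_0,z_1)\in\{1,\dots,8\}\times Z\times Z$ by
\[
\kappa=1+y_1+2y_2+4y_3,\qquad z_0=y_4-y_5,\qquad z_1=y_6-y_7 .
\]
Complementing all the bits of $a$ preserves the label. Hence, for a uniform string $a$, each single bit $a(j)$ is independent of $\Lambda(a)$. Further, $\kappa$ is uniform and independent of $z=(z_0,z_1)$, whose law $p$ is symmetric and has full support. With player indices taken modulo $n$, define
\[
h_i(s)=z_{s_i(\kappa)},\qquad\text{where }(\kappa,z_0,z_1)=\Lambda(s_{i+1}).
\]
In words, the next player's label offers two outcomes and says which bit of $s_i$ chooses between them. In formulas indexed by $i$ below, $\kappa$ and $z$ always refer to $\Lambda(s_{i+1})$.

If two strategies differ in bit $j$, the labels $(j,1,0)$ and $(j,0,1)$ rank them strictly in opposite ways. So they are not equivalent, and neither dominates the other. Against uniform play all strategies yield the same lottery, so the uniform distribution is a CPT Nash equilibrium.

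Assume now that no player is an EUT player. We identify distributions on $S$ with their densities relative to the uniform one. Let $\phi(1,0)=1$ and $\phi(0,1)=-1$, and let $\phi$ vanish on the rest of $Z\times Z$. Put
\[
F_{ij}(s)=\one\{\kappa=j\}\,(-1)^{s_i(j)}\phi(z),\qquad F=\sum_{i=1}^n\sum_{j=1}^8F_{ij}.
\]

\medskip\noindent\emph{Step 1: $1+\epsilon F$ is interior to $C_{CPT}$ for small $\epsilon>0$.}
Fix a player $i$. For $i'\ne i$, complementing $s_{i'}$ changes the sign of $F_{i'j}$ and preserves $s_i$ and $\Lambda(s_{i+1})$. These terms therefore do not affect the joint law of $s_i$ and $\Lambda(s_{i+1})$. Given $s_i=a$, the label $(\kappa,z)$ has probability
\[
\tfrac18\,p(z)\big(1+\epsilon(-1)^{a(\kappa)}\phi(z)\big).
\]
Each bit in which player $i$ departs from $a$ moves probability $\epsilon p(1,0)/4$ from outcome $1$ to outcome $0$, and has no other effect on her lottery. So all inequalities \eqref{eq:obey} with $c\ne a$ are strict. The distribution has full support, and the claim follows by continuity.

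\medskip\noindent\emph{Step 2: $1-\epsilon F_{ij}\in\co C_{CPT}$ for small $\epsilon>0$.}
Let $B_i$ be the set in Lemma~\ref{lem:hull} for player $i$. For $q\in\Delta(Z\times Z)$, consider the density
\[
G_{ij}^q(s)=8\cdot\one\{\kappa=j\}\,\frac{q\big(z_{s_i(j)},z_{1-s_i(j)}\big)}{p(z)},
\]
which is linear in $q$. Under it, player $i$ faces the lottery $q^{(0)}$ if she obeys, and $q^{(0)}$ or $q^{(1)}$ if she deviates. She is therefore obedient when $q\in B_i$.

Now let $i'\ne i$. Under the uniform distribution, $\Lambda(s_{i'+1})$ is independent of $(s_{i'},s_i(j),s_{i+1})$. Indeed, $i'+1$ differs from $i'$ and from $i+1$, so this triple involves at most one bit of $s_{i'+1}$. The density $G_{ij}^q$ is a function of the triple. Hence, under $G_{ij}^q$, the label $\Lambda(s_{i'+1})$ keeps its law and remains independent of $s_{i'}$, and player $i'$ is indifferent among her strategies.

Thus $G_{ij}^q\in C_{CPT}$ for $q\in B_i$, and $G_{ij}^q\in\co C_{CPT}$ for $q\in\co B_i$. By Lemma~\ref{lem:hull} we may take $q=(1-\epsilon\phi)p$ for small $\epsilon$. Since $\phi$ is antisymmetric, $p$ is symmetric, and $p\in B_i$,
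\[
1-\epsilon F_{ij}=\frac18\Big(G_{ij}^{(1-\epsilon\phi)p}+\sum_{j'\ne j}G_{ij'}^{p}\Big)\in\co C_{CPT}.
\]

\medskip
Averaging Step 2 over $i$ and $j$ gives $1-\epsilon F/(8n)\in\co C_{CPT}$. The constant density $1$ lies strictly between this point and the interior point $1+\epsilon F$. It is therefore interior to the convex set $\co C_{CPT}$.
\end{proof}

The game in (ii) works for all non-EUT preferences at once. For familiar weighting functions, a Nash equilibrium can be interior to $D_{CPT}$ in a much smaller game.

\begin{example}
Three players each choose a bit, and $h_i(s)=\one\{s_i=s_{i+2}\}-s_{i+1}$, with indices modulo $3$. The value functions are arbitrary. All weighting functions equal $w(u)=\exp\{-(-\log u)^\gamma\}$ with $0<\gamma<1$ \cite{Prelec}. List the values of $(s_{i+1},s_{i+2})$ as $00,01,10,11$. The outcome profiles of player $i$ are then $(1,0,0,-1)$ and $(0,1,-1,0)$, and the difference of their values is
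\[
R(q)=c_+\big[w(q_1)-w(q_2)\big]+c_-\big[w(q_3)-w(q_4)\big].
\]
It vanishes on the segment $q^u=(u,u,\frac12-u,\frac12-u)$, $0<u<\frac12$. In particular, the uniform distribution on $S$ is a CPT Nash equilibrium.

Suppose that a nonconstant affine function $\ell$ is nonnegative on $\{R\ge0\}$ and zero at $q^{1/4}$. Then $\ell$ vanishes on the whole segment. At each $q^u$, it is nondecreasing in every direction in which $R$ has positive derivative. The gradients of $R$ along the segment are thus all parallel, so $w'(u)/w'(\frac12-u)$ is constant. This is false, because $w'(u)\to\infty$ as $u\downarrow0$.

Hence $q^{1/4}$ is interior to $\co\{R\ge0\}$ and, in the same way, to $\co\{R\le0\}$. If $\mu$ is close to uniform, then $\mu(\cdot\,|\,0)$ lies in the first hull and $\mu(\cdot\,|\,1)$ in the second. So $\mu$ is a mixture of distributions $e_a\otimes q\in C(i)$. This holds for each $i$, so the uniform Nash equilibrium is interior to $D_{CPT}$.
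\end{example}

\section{Conclusions and future work}

Under the hypotheses of Proposition~\ref{prop:main}, property (P) has a quantitative form: the correlated equilibria occupy a small solid angle at a Nash equilibrium, and the angle shrinks with both the number of strategies and the number of players. Examples~\ref{ex:unanimity} and~\ref{ex:parity} apply to all preferences, so with fixed reference points and regular weights the largest angle has the same order $(mk)^{-\Theta(m)}$ as under EUT. What nonlinear weighting can destroy is the supporting hyperplane.

We leave two questions open. The first is the exact exponent of $k$ for $m\ge3$, which we have located only between $m-1$ and $m$. The second is whether, with fixed reference points, the angle must tend to zero with $k$ when the weighting functions are merely continuous.

\end{document}
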